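\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Random Differences at All Scales Stabilize\\ Physics-Informed Neural Networks with Unrestricted Weights}
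\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) are ill-posed, whether derivatives are computed by automatic differentiation or by finite differences: a network can have zero loss and be far from the solution. Convergence theories exclude such networks by restricting the weights, by assuming that the trained network is regular, or by filling the domain with a grid. We show that none of this is necessary. At each collocation point we compare the local polynomial of the network with its value at one further random point, whose distance is uniform on a logarithmic scale. We prove that every network with a small loss, whatever its weights, is close outside a small set to a function with a controlled H\"older norm and a small \emph{continuous} residual. With $N$ collocation points the sampling error is $V/N$ up to logarithms, where $V$ is a VC dimension of the architecture, and the H\"older bound is polynomial in the dimension. Consequently, for a general nonlinear system, the limits in measure of minimizing sequences are exactly the H\"older-regular classical solutions. Every stability estimate for smooth functions becomes an a posteriori bound that can be computed from samples. No penalty on pointwise derivatives has this effect, and for shallow ReLU networks no loss can improve the order $V/N$ by more than logarithms. We apply the results to the Poisson problem on a slit domain, to semilinear heat equations in high dimension, and to the Navier--Stokes equations.
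\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) \cite{Lagaris,Raissi} approximates the solution of a partial differential equation (PDE) by minimizing the residuals of the equation and its boundary conditions at finitely many collocation points. The derivatives in the residual are obtained by automatic differentiation (AD-PINN) or by finite differences (FD-PINN). The method is attractive because it needs no mesh, treats forward and inverse problems alike, and can be set up in high dimension.

Its basic difficulty is that a small loss need not mean a small error. Doum\`eche, Biau and Boyer \cite{DBB} gave explicit examples. Langer \cite{Langer} showed that the defect is structural. For sufficiently wide networks, both the AD-PINN and the FD-PINN loss are constant along unbounded lines of functions. The same holds for weak and variational formulations \cite{Langer2}. Langer also identified a partial remedy. A finite-difference stencil couples neighboring nodes, so an FD-PINN on a full grid reproduces the finite-difference solution there. This gives up the mesh-free character of the method, costs $h^{-d}$ points for mesh size $h$, and is only as stable as the underlying scheme. The paper closes by asking for mechanisms of this kind that stabilize other PINN formulations \cite[Section 6]{Langer}.

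The existing error analysis controls the behavior between collocation points by a global condition on the network. The estimates of \cite{MM,DJM} have constants that depend on norms of derivatives of the trained network, and the loss does not bound these norms. In \cite{SDK} exact H\"older seminorms are added to the loss, but these are suprema over the whole domain. The analysis in \cite{BDPS} involves a Besov norm of the trial function. More recent results assume compactness \cite{Mukherjee} or restrict the networks to an admissible class \cite{Ling}. Ridge regularization \cite{DBB} is computable, but it controls derivatives through powers of the weights whose exponents grow with the depth.

Here we ask whether a mesh-free loss, formed from finitely many evaluations, can by itself force a network with arbitrary weights to solve the PDE. We show that it can. Besides the local polynomial $P_xu$ that supplies the derivatives of the network $u$ at a collocation point $x$, we evaluate the single difference
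\[
u(x+\ell g)-P_xu(\ell g),
\]
where $g$ is a Gaussian vector and $\ell$ is a random dyadic scale. We call this a \emph{probe}.

\paragraph{Contributions of this work}
By \cite{Langer}, one cannot expect exact uniqueness at a finite sample size, nor a bound in $L^p$ without truncating the output. We therefore measure errors in the topology of convergence in measure. Our results are as follows.
\begin{enumerate}
\item \textbf{Regularity from random probes.} A measurable function that passes most probes is close, together with its computed derivatives and outside a small set, to a function with bounded $C^{r,\gamma}$ norm (Theorem \ref{thm:whitney}). The collocation distribution is arbitrary, and the loss in the norm is polynomial in $d$.

\item \textbf{Stability for all weights.} With high probability, the sampled loss of every network bounds the continuous residual of this regular function. The sampling error is $V/N$ up to logarithms (Theorem \ref{thm:stability}). For ReLU networks with $M$ parameters and depth $L$, and polynomial nonlinearities, $V=O(ML\log M)$. On an independent validation sample one may take $V=2$, whatever the size of the network. The finite-difference formulas need not form a stable scheme.

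\item \textbf{Convergence is equivalent to uniqueness.} For a general nonlinear system, the limits of minimizing sequences are exactly its $C^{r,\gamma}$ solutions (Theorem \ref{thm:convergence}). All minimizing sequences thus have a common limit if and only if the PDE has only one such solution.

\item \textbf{Limits of other losses.} Penalties on pointwise derivatives fail for every $N$, and a plain FD-PINN can fail whenever $N=o(h^{-d})$. For shallow ReLU networks in fixed dimension, every loss misses a set of measure of order $M/N$ (Section \ref{sec:local}).

\item \textbf{Applications.} We prove convergence of AD-PINNs with probes on the slit domain for which \cite{Langer} reports failure. We obtain a pointwise error bound for semilinear heat equations with constants polynomial in the dimension. For the Navier--Stokes equations we obtain a bound that contains no unknown norm of the network (Section \ref{sec:applications}).
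\end{enumerate}

To our knowledge this is the first convergence theorem for a mesh-free PINN that covers general nonlinear systems and places no condition or penalty on the weights or on a global norm of the network. Several ideas in the proof come from elsewhere. Comparing two points through a common random witness at the right dyadic scale is a device from property testing, where it is used for sorted lists \cite{Ergun}. Related tests for Lipschitz functions and for real polynomials appear in \cite{JhaR,ABFKY}. Our extension lemma is a version of Whitney's theorem \cite{Whitney}, built with inverse-distance weights in the manner of Shepard \cite{Shepard}. That Whitney extension is possible with constants polynomial in the dimension was shown for $C^m$ by Chang \cite{Chang}. The new step is that most of the random differences already determine a regular function, to which the stability theory of the PDE can be applied in place of the network.

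Section \ref{sec:prelim} fixes the setting. Section \ref{sec:local} describes what the usual losses cannot detect. Section \ref{sec:probe} introduces the probed loss and proves the main results. Section \ref{sec:applications} contains the applications and Section \ref{sec:conclusion} a short discussion. Three auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notations}

We fix $r\in\N_0$, $\gamma\in(0,1]$, $c\in\N$ and $\nu\in[1,\infty)$, and put $s=r+\gamma$. The letter $C$ denotes constants that depend only on $r,\gamma,c,\nu$, unless stated otherwise. In particular they do not depend on $d$. We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm of a multilinear map. The space $C^s=C^{r,\gamma}(\R^d,\R^c)$ carries the norm
\[
\|v\|_s=\max_{k\le r}\sup_x|\nabla^kv(x)|+\sup_{x\ne y}\frac{|\nabla^rv(x)-\nabla^rv(y)|}{|x-y|^\gamma}.
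\]
Let $\mcP$ be the space of polynomials $p:\R^d\to\R^c$ of degree at most $r$, with $\|p\|=\max_{k\le r}|\nabla^kp(0)|$. By $T_xv\in\mcP$ we denote the Taylor polynomial of $z\mapsto v(x+z)$ at $z=0$. All functions are assumed Borel measurable.

\subsection{Problem}

We consider a system of order at most $r$,
\begin{equation}\label{eq:pde}
F(x,T_xu)=0\quad (x\in\Omega),\qquad B(x,T_xu)=0\quad(x\in\Gamma\subseteq\partial\Omega).
\end{equation}
Let $G$ equal $F$ on $\Omega$ and $B$ on $\Gamma$. We assume only that $G$ is locally bounded and locally Lipschitz in its second argument. That is, for each $\Lambda>0$ there is $b(\Lambda)\ge1$ such that
\begin{equation}\label{eq:G}
|G(x,p)|\le b(\Lambda),\qquad |G(x,p)-G(x,q)|\le b(\Lambda)\|p-q\|\qquad\text{if }\|p\|,\|q\|\le\Lambda .
\end{equation}
Observations can be included as further components of $G$, and unknown coefficients as further components of $u$.

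Collocation points are drawn from an arbitrary probability measure $\mu$ on $\Omega\cup\Gamma$. The continuous loss is
\[
\mcJ(v)=\int|G(x,T_xv)|^\nu\,d\mu(x),
\]
and a \emph{solution} is a function $v\in C^s$ with $\mcJ(v)=0$. In the standard situation $\Omega$ is a bounded Lipschitz domain, $F$ and $B$ are continuous, and $\mu$ is a mixture of measures with full support in $\Omega$ and in $\Gamma$. The solutions are then the extensions to $\R^d$ of the classical $C^{r,\gamma}(\overline\Omega)$ solutions of \eqref{eq:pde}.

\subsection{Neural Networks}

Let $\mcH$ be the set of functions $u:\R^d\to\R^c$ realized by a fixed feedforward architecture of depth $L$ with $M$ parameters. \emph{The parameters range over all of $\R^M$.} A PINN assigns to $u$ and $x$ a polynomial $P_xu\in\mcP$ with $P_xu(0)=u(x)$, and evaluates the residual $G(x,P_xu)$. We use two rules.
\begin{itemize}
\item[(AD)] The activation is smooth and $P_xu=T_xu$.
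\item[(FD)] For a step $h\in(0,1]$, the polynomial $P_xu$ interpolates $z\mapsto u(x+z)$ at the points $h\beta$, where $\beta\in\N_0^d$ and $\beta_1+\dots+\beta_d\le r$. The activation may be the ReLU $\sigma(t)=\max\{t,0\}$.
\end{itemize}
Both rules are linear in $u$ and satisfy
\begin{equation}\label{eq:consistent}
|\nabla^k(P_xv-T_xv)(0)|\le Cd^{r/2}\|v\|_s\,h^{s-k}\qquad(v\in C^s,\ k\le r).
\end{equation}
Indeed, (FD) is exact on $\mcP$. By Newton's formula, each partial derivative of order $k$ of $P_xv$ at $0$ is $h^{-k}$ times a combination, with bounded coefficients, of at most $C$ values of $v$. Passing from the entries of $\nabla^k$ to its operator norm costs at most $d^{k/2}$.

\section{AD-PINN and FD-PINN Framework}\label{sec:local}

The usual loss is $N^{-1}\sum_{i=1}^N|G(x^i,P_{x^i}u)|^\nu$. The null networks of \cite{Langer} are built in classes of unlimited width, so one might hope that taking $N$ much larger than $M$ removes the problem. The following elementary observations show that it does not, and indicate what a remedy can achieve.

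\subsection{Instability of Local Losses}

The first statement is a variant of the steep-transition examples in \cite{DBB}.

\begin{proposition}\label{prop:local}
Let $\Omega=(0,1)^d$, let $x^1,\dots,x^N\in\overline\Omega$, and let $h\ge0$ satisfy $Nh<1/(8d)$. There is a ReLU network with $2d+1$ hidden neurons that equals $1$ on at least half of $\Omega$, is constant near each closed ball $\overline B(x^i,h)$, and vanishes near those balls with $x^i\in\partial\Omega$.
\end{proposition}

\begin{proof}
The projections of the balls to the $j$th axis have total length less than $1/(4d)$. Choose $a_j\in(0,\frac1{4d})$ and $a_j'\in(1-\frac1{4d},1)$ outside them, and put
\[
u(x)=\sigma\Big(1-k\sum_{j=1}^d\big[\sigma(a_j-x_j)+\sigma(x_j-a_j')\big]\Big).
\]
Then $u=1$ on the box $\prod_j(a_j,a_j')$, whose volume is at least $1/2$. Each ball lies in the box or has positive distance from one of the slabs $a_j\le x_j\le a_j'$. For large $k$, the network vanishes near every ball of the second kind.
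\end{proof}

For the problem $\Delta u=0$ with zero boundary values, this network has zero loss. This remains true after adding any penalty on derivatives of positive order at the collocation points, or on differences within distance $h$ of them. For automatic differentiation ($h=0$) there is no condition on $N$. A plain FD-PINN can fail for much larger $N$ than $1/h$.

\begin{example}\label{ex:pole}
Consider the same problem on the unit ball in a fixed dimension $d\ge3$. Use the $(2d+1)$-point Laplacian $\Delta_h$, uniformly distributed points, and $\nu=1$. Let $h\to0$ with $Nh^d\to0$, and choose $\rho$ such that $h/\rho\to0$ and $N\rho^d\to0$. With probability tending to one, no collocation point lies in $B(0,\rho)$. The function $w=|x|^{2-d}-1$ vanishes on the boundary and satisfies $|\Delta_hw|\le C_dh^2|x|^{-d-2}$ for $|x|\ge\rho$. The integral of this bound over $\rho<|x|<1$ is $O(h^2/\rho^2)$, so the loss of $w$ tends to zero in probability.

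The same holds for any network within $h^3$ of $w$ on $h\le|x|\le2$. Such a ReLU network needs only $(\log\frac1h)^{O(1)}$ parameters. To see this, expand $t^{1-d/2}$ to degree $O(\log\frac1h)$ on dyadic intervals, substitute $t=|x|^2$, and emulate each product to accuracy $h^{O(1)}$ with $O(\log\frac1h)$ neurons \cite{Yarotsky}.
\end{example}

\subsection{The Size of the Undetected Set}

The next statement quantifies the null-network construction of \cite{Langer}. It applies to every loss that reads a network only at finitely many points, including the loss proposed below.

\begin{proposition}\label{prop:invisible}
For any $N$ points in $\R^d$ and any integer $1\le W\le N$, there is a one-hidden-layer ReLU network $\Phi$ with at most $4W$ neurons that vanishes near all the points and equals $1$ on a subset of $(0,1)^d$ of volume at least $W/(4N)$.
\end{proposition}

\begin{proof}
The first coordinates of the points cut $(0,1)$ into at most $N+1$ intervals. The $W$ longest, or all of them if there are fewer, have total length at least $W/(2N)$. Inside each, place a compactly supported trapezoid in $x_1$ that equals $1$ on the middle half.
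\end{proof}

The networks $u$ and $u+t\Phi$ have the same loss. At least one of them differs from the solution by at least $|t|/2$ on a set of volume at least $W/(8N)$. For shallow networks in fixed dimension, an exceptional set of measure of order $M/N$ is therefore unavoidable. The failures in Proposition \ref{prop:local} and Example \ref{ex:pole} are worse, because there an undetected small set changes the solution on a large one. Probes prevent this.

\section{Probed PINN Framework}\label{sec:probe}

Fix $n\in\N$ and put $h=2^{1-n}$. Under (FD), this is also the step. A \emph{probe} is a triple $\xi=(x,g,\ell)$ of independent variables, where $x\sim\mu$, $g$ is standard Gaussian in $\R^d$, and $\ell$ is uniform on $\{1,\frac12,\dots,h\}$. We write $\PP$ for its law. The \emph{defect} of $u$ at $\xi$ is
\begin{equation}\label{eq:defect}
\mcD(u;\xi)=(1+|g|)^{-s}\max\Big\{|P_xu(g)|,\ \ell^{-s}\big|u(x+\ell g)-P_xu(\ell g)\big|\Big\}.
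\end{equation}
Given $P_xu$, it requires one more evaluation of $u$. The point $x+\ell g$ may lie outside $\Omega$, where the network is still defined. For independent probes $\xi^i=(x^i,g^i,\ell^i)$ and a threshold $K\ge0$, let
\begin{equation}\label{eq:loss}
\mcJ_N(u,K)=\frac1N\sum_{i=1}^N\Big[\,|G(x^i,P_{x^i}u)|^\nu+n\big(\mcD(u;\xi^i)-K\big)_+\Big].
\end{equation}
For $\lambda>0$, the \emph{probed PINN} is the problem
\begin{equation}\label{eq:problem}
\inf_{u\in\mcH,\ K\ge0}\ \mcJ_N(u,K)+\lambda K .
\end{equation}
The threshold is trained along with the network, so no bound on the solution has to be known.

\subsection{Regularity from Random Probes}

The following result involves neither networks nor the PDE.

\begin{theorem}[Regularity outside a small set]\label{thm:whitney}
There is a constant $C_0=C_0(r,\gamma,c)\ge1$ with the following property. Let $u:\R^d\to\R^c$ and $x\mapsto P_xu\in\mcP$ be arbitrary Borel maps, let $K>0$, and put $\Lambda=C_0d^{2r+2}K$. Then there are $v\in C^s$ and a Borel set $E$ such that
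\[
\|v\|_s\le\Lambda,\qquad \mu(\R^d\setminus E)\le Cn\,\PP\big(\mcD(u;\xi)>K\big),
\]
and
\begin{equation}\label{eq:jets}
|\nabla^k(P_xu-T_xv)(0)|\le\Lambda h^{s-k}\qquad(x\in E,\ k\le r).
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa=9^{-r}/4$ be the constant of Lemma \ref{lem:gauss}. Choose $\kappa_0>0$ with $2\kappa_0+2\sqrt{2\kappa_0}<\kappa$. We write $\PP_g$ for probability with respect to $g$ alone.

\emph{Step 1: the good set.} Let $E$ be the set of those $x$ for which
\[
\PP_g\big(\mcD(u;x,g,\ell)>K\big)\le\kappa_0\qquad\text{for each of the $n$ scales }\ell .
\]
Markov's inequality at each scale gives $\mu(\R^d\setminus E)\le n\,\PP(\mcD>K)/\kappa_0$.

For $x\in E$ put $Q_x(y)=P_xu(y-x)$. Let $S_{x,\ell}$ be the set of $g$ for which $\mcD(u;x,g,\ell)>K$ or $|g|^2>d/\kappa_0$. Then $\PP_g(S_{x,\ell})\le2\kappa_0$. With $A=Cd^{s/2}K$ we have
\begin{equation}\label{eq:witness}
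|Q_x(x+g)|\le A,\qquad |(u-Q_x)(x+\ell g)|\le A\ell^s\qquad(g\notin S_{x,\ell}).
\end{equation}
The first inequality and Lemma \ref{lem:gauss} yield
\begin{equation}\label{eq:bounded}
|\nabla^kQ_x(x)|\le Cd^{r/2}A\qquad(x\in E,\ k\le r).
\end{equation}

\emph{Step 2: any two nearby good points are compatible.} Let $x,x'\in E$ with $|x-x'|\le1$. Let $\ell$ be the smallest scale with $\ell\ge|x-x'|$, so that $\ell\le2|x-x'|+h$. Put $z=(x-x')/\ell$. Then $|z|\le1$ and $x+\ell g=x'+\ell(g+z)$. The density of $g+z$ with respect to the law of $g$ has second moment $e^{|z|^2}\le4$. By the Cauchy--Schwarz inequality,
\[
\PP_g(g+z\in S_{x',\ell})\le2\sqrt{2\kappa_0}.
\]
Outside an event of probability less than $\kappa$, we may therefore apply \eqref{eq:witness} to both $x$ and $x'$ at the same point $x+\ell g$. The value of $u$ cancels, and
\[
|(Q_x-Q_{x'})(x+\ell g)|\le2A\ell^s .
\]
The function inside the norm is a polynomial in $g$. Lemma \ref{lem:gauss} gives
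\begin{equation}\label{eq:compatible}
|\nabla^k(Q_x-Q_{x'})(x)|\le Cd^{r/2}A\,(|x-x'|+h)^{s-k}\qquad(k\le r).
\end{equation}

\emph{Step 3: extension.} By \eqref{eq:bounded} and \eqref{eq:compatible}, Lemma \ref{lem:extension} applies to $(Q_x)_{x\in E}$. It provides $v$, with the constant $Cd^{r+1}d^{r/2}d^{s/2}K\le C_0d^{2r+2}K$ both in the norm bound and in \eqref{eq:jets}.
\end{proof}

The function $u$ need not be regular, bounded, or even integrable. Moreover, the theorem uses only the \emph{probability} of a large defect and not its size. Probabilities can be estimated uniformly over all weights, whereas integrals of derivatives cannot.

\subsection{Stability of the Discrete Problem}

Let $V\ge1$ be an upper bound for the VC dimension of the following family of sets of probes:
\begin{equation}\label{eq:family}
\{\xi:\mcD(u;\xi)>t\}\quad\text{and}\quad\{\xi:|G(x,P_xu)|>t\},\qquad u\in\mcH,\ t\ge0 .
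\end{equation}
If $G$ is polynomial in its second argument, Lemma \ref{lem:vc} gives $V=O(ML\log M)$ for ReLU networks with (FD), and $V=O(M^4)$ for $\tanh$ networks with (AD). For $\delta\in(0,1)$ put
\begin{equation}\label{eq:eta}
\eta=\frac4N\Big(V\log(2N+1)+\log\frac4\delta\Big).
\end{equation}
Let $\PP_N$ be the empirical measure of the probes. We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, combined with Sauer's lemma. It states that, with probability at least $1-\delta$, all sets $S$ in \eqref{eq:family} satisfy $\PP(S)-\PP_N(S)\le\sqrt{\eta\,\PP(S)}$. Hence they satisfy
\begin{equation}\label{eq:vc}
\PP(S)\le2\PP_N(S)+\eta .
\end{equation}

\begin{theorem}[Stability for all weights]\label{thm:stability}
With probability at least $1-\delta$, the following holds simultaneously for all $u\in\mcH$ and all $K\ge0$. Put
\[
\eps=\mcJ_N(u,K)+n\eta,\qquad\Lambda=C_0d^{2r+2}(K+1).
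\]
There are $v\in C^s$ with $\|v\|_s\le\Lambda$ and a set $E$ with $\mu(\R^d\setminus E)\le C\eps$ such that \eqref{eq:jets} holds and
\begin{equation}\label{eq:transfer}
\mcJ(v)\le C\,b(2\Lambda)^\nu\big(\eps+(\Lambda h^\gamma)^\nu\big).
\end{equation}
In particular $|u-v|\le\Lambda h^s$ on $E$. The statement remains true if $|G|$ is replaced by $\min\{|G|,1\}$ in \eqref{eq:loss}.
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:vc}. A probe with defect larger than $K+1$ contributes at least $n/N$ to the loss. Hence
\[
n\,\PP(\mcD>K+1)\le2n\,\PP_N(\mcD>K+1)+n\eta\le2\eps .
\]
Theorem \ref{thm:whitney} with threshold $K+1$ provides $v$ and $E$.

Let $R(x)=\min\{|G(x,P_xu)|,1\}$. Integrating \eqref{eq:vc} over the levels $t\in(0,1)$ gives
\begin{equation}\label{eq:truncated}
\int R^\nu\,d\mu=\int_0^1\nu t^{\nu-1}\,\PP\big(|G(x,P_xu)|>t\big)\,dt\le\frac2N\sum_{i=1}^NR(x^i)^\nu+\eta\le2\eps .
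\end{equation}
Write $b=b(2\Lambda)$. For $x\in E$ we have $\|P_xu-T_xv\|\le\Lambda h^\gamma$, and so $\|P_xu\|\le2\Lambda$. By \eqref{eq:G}, it follows that $|G(x,P_xu)|\le b$. Since $b\ge1$, this implies $|G(x,P_xu)|\le bR(x)$, and thus
\[
|G(x,T_xv)|\le b\,\big(R(x)+\Lambda h^\gamma\big)\qquad(x\in E).
\]
For $x\notin E$ we still have $|G(x,T_xv)|\le b$, because $\|v\|_s\le\Lambda$. Raising both bounds to the power $\nu$ and integrating proves \eqref{eq:transfer}.
\end{proof}

The last step is where the examples of Section \ref{sec:local} are excluded. The residual of the network can be arbitrarily large on the undetected set, but the residual of $v$ cannot.

\begin{corollary}[A posteriori bound]\label{cor:posteriori}
Suppose that a solution $u^*$ satisfies the conditional stability estimate
\[
\int|v-u^*|\,d\mu\le\omega\big(\Lambda,\mcJ(v)\big)\qquad\text{whenever }\|v\|_s\le\Lambda,
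\]
where $\omega$ is nondecreasing in its second argument. Then, with probability at least $1-\delta$, all $u\in\mcH$ and $K\ge0$ satisfy
\[
\int\min\{|u-u^*|,1\}\,d\mu\le C\eps+\Lambda h^s+\omega\Big(\Lambda,\ C\,b(2\Lambda)^\nu\big(\eps+(\Lambda h^\gamma)^\nu\big)\Big).
\]
If $u$ is a single function chosen independently of the probes, this bound and Theorem \ref{thm:stability} hold with $V=2$.
\end{corollary}

\begin{proof}
On $E$ use $|u-u^*|\le\Lambda h^s+|v-u^*|$, and elsewhere bound the integrand by $1$. For a single function, the family \eqref{eq:family} is a union of two chains. It cannot pick out all three singletons of a three-point set.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item The network enters the bound only through $K$ and $\mcJ_N(u,K)$, which are known after training. It need not be a minimizer.
\item The last statement covers the classes of unlimited width in \cite{Langer}, and networks trained by any other method. One draws fresh probes and takes $K$ to be the largest observed defect. By Proposition \ref{prop:local}, whose transition layer can be made arbitrarily thin, a validation sample of residuals alone gives no such bound.
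\item If $|u^*|$ has a known bound, truncating the output at that bound turns the estimate into an $L^p(\mu)$ estimate for every $p<\infty$.
\end{enumerate}
\end{remark}

\subsection{Convergence of Minimizers}

We first check that probes do not reject solutions. Let $u^*\in C^s$. By Taylor's theorem, \eqref{eq:consistent} and $\ell\ge h$, there is $K^*=Cd^{r/2}\|u^*\|_s$ such that $\mcD(u^*;\xi)\le K^*$ for every probe and $\|P_xu^*-T_xu^*\|\le K^*h^\gamma$. The defect is a seminorm in $u$. For $u=u^*+w$ we therefore obtain
\begin{equation}\label{eq:comparison}
\begin{split}
\big(\mcD(u;\xi)-K^*\big)_+&\le Ch^{-s}\big(\|P_xw\|+|w(x+\ell g)|\big),\\
\|P_xu-T_xu^*\|&\le\|P_xw\|+K^*h^\gamma .
\end{split}
\end{equation}

In the rest of this subsection $\mu$ has compact support. Put
\[
e_h(w)=\sup_{x\in\supp\mu}\|P_xw\|+\EE|w(x+\ell g)| .
\]
Fix an open ball containing $\supp\mu$, and let $X$ be the space of functions in $C^s$ supported in its closure. After multiplication by a cutoff, every solution belongs to $X$. We consider a sequence of problems \eqref{eq:problem}, indexed by $m$, with $\delta_m=(m+1)^{-2}$. We call the sequence \emph{admissible} if
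\begin{equation}\label{eq:admissible}
h_m^\gamma\le\lambda_m\to0,\qquad n_m\eta_m\to0,\qquad
\inf_{u\in\mcH_m}e_{h_m}(u-v)\le\frac{\lambda_mh_m^s}{n_mm^2}\,\|v\|_s\quad(v\in X).
\end{equation}

These conditions can be met without knowing the solution, by choosing $\lambda_m$, $h_m$, $\mcH_m$ and $N_m$ in this order. The unit ball of $X$ is precompact in $C^r$, so it suffices to approximate each $v\in X$ in $e_h$ for fixed $h$. Under (FD), use compactly supported piecewise affine interpolants, which are ReLU networks of depth $\lceil\log_2(d+1)\rceil+1$ \cite[Theorem 2.1]{ABMM}. Under (AD), first mollify $v$. One-hidden-layer $\tanh$ networks approximate a smooth compactly supported function, with all derivatives up to order $r+1$, in $L^p$ of any finite measure on $\R^d$ \cite[Theorem 4]{Hornik}. Take $d<p<\infty$ and the law of $x+\ell g$, which has a positive continuous density, and apply the Sobolev embedding. Finally choose $N_m$ large. This is possible whenever $V_m<\infty$. It is always possible if $\mcH_m$ is reduced to the multiples of a finite approximating set and $G$ is polynomial, or, without any reduction, under Lemma \ref{lem:vc}.

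We call $(u_m,K_m)$ a \emph{minimizing sequence} if $u_m\in\mcH_m$, $K_m\ge0$ and
\[
\mcJ_{N_m}(u_m,K_m)+\lambda_mK_m=O(\lambda_m).
\]

\begin{theorem}[The limits are the solutions]\label{thm:convergence}
For an admissible sequence the following statements hold.
\begin{enumerate}[(i)]
\item Almost surely, every subsequence of every minimizing sequence has a further subsequence along which $P_xu_m\to T_xv$ in $\mu$-measure, for some solution $v$. In particular $u_m\to v$ in $\mu$-measure.
\item Every solution is almost surely the limit in $\mu$-measure of a minimizing sequence.
\end{enumerate}
If a solution exists, then almost surely all pairs that attain the infimum in \eqref{eq:problem} up to $O(\lambda_m)$ form minimizing sequences. All minimizing sequences converge to the same limit if and only if all solutions agree on $\supp\mu$.
\end{theorem}

\begin{proof}
(i) By the Borel--Cantelli lemma, almost surely Theorem \ref{thm:stability} applies for all large $m$. Along a minimizing sequence, $K_m$ is bounded and $\eps_m\to0$. The theorem gives functions $v_m$, bounded in $C^s$, such that $\mcJ(v_m)\to0$ and $P_xu_m-T_xv_m\to0$ in $\mu$-measure. By the Arzel\`a--Ascoli theorem, every subsequence of $(v_m)$ has a further subsequence that converges in $C^r_{\rm loc}$ to some $v\in C^s$. By \eqref{eq:G}, $\mcJ(v)=0$.

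(ii) Let $u^*\in X$ be a solution. Choose $u_m\in\mcH_m$ with $e_{h_m}(u_m-u^*)=O(\lambda_mh_m^s/(n_mm^2))$, and let $K_m=K^*$. By the second line of \eqref{eq:comparison} and by \eqref{eq:G}, the residual part of the loss is almost surely $O(\lambda_m)$. By the first line, the probe part $Y_m$ satisfies $\EE Y_m=O(\lambda_m/m^2)$. Hence $\sum_mY_m/\lambda_m<\infty$ almost surely, and the sequence is minimizing. It converges to $u^*$ uniformly on $\supp\mu$.

If a solution exists, (ii) shows that the infimum in \eqref{eq:problem} is $O(\lambda_m)$. The remaining assertions follow from this, (i) and (ii).
\end{proof}

\begin{remark}
The result is stable under perturbation of the data. Suppose that the $m$th loss is formed with $G_m$ in place of $G$, where $G_m$ satisfies \eqref{eq:G} uniformly in $m$ and $G_m\to G$ uniformly for bounded $\|p\|$. The continuous losses of $v_m$ for $G_m$ and for $G$ then differ by $o(1)$, so (i) still holds. Thus a uniquely solvable problem passes existence, uniqueness and continuous dependence on to the probed PINN, in the limit. No ellipticity, monotonicity or discrete stability was used.
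\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Poisson Equation on a Slit Domain}

In \cite[Section 5.1]{Langer} an AD-PINN reaches a loss near machine precision at a wrong solution of
\begin{equation}\label{eq:slit}
-\Delta u=1\ \text{ in }\Omega=(-1,1)^2\setminus\big([0,1)\times\{0\}\big),\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The solution $u^*$, extended by zero, belongs to $C^{0,1/2}(\R^2)$ \cite{Grisvard} but not to $C^1$. We adapt the probes to this regularity.

Fix $\zeta\in C^\infty(\R^2)$ that is positive in $\Omega$ and vanishes, with all its derivatives, outside $\Omega$. Let $\mu$ be the average of normalized area on $\Omega$ and normalized arc length on $\partial\Omega$. We use $\tanh$ networks with (AD). In \eqref{eq:loss} we replace $|G|$ by $\min\{|G|,1\}$, and we let $\mcD$ be the larger of two defects: that of $u$ with $(r,\gamma)=(0,\frac12)$, and that of $\zeta u$ with $(r,\gamma)=(2,1)$. The proof of Lemma \ref{lem:vc} applies to this defect as well.

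\begin{proposition}\label{prop:slit}
\begin{enumerate}[(i)]
\item Let $h_m\to0$ and $n_m\eta_m\to0$, with $\delta_m=(m+1)^{-2}$. Almost surely, every sequence $u_m\in\mcH_m$ with $\mcJ_{N_m}(u_m,K_m)\to0$ for some bounded $K_m$ converges to $u^*$ in $\mu$-measure.
\item There is $K^*$ such that, for every $h$, the infimum of $\EE\mcJ_N(u,K^*)$ over all $\tanh$ networks is zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Argue as in Theorem \ref{thm:stability}, applying Theorem \ref{thm:whitney} once to $u_m$ and once to $\zeta u_m$. Along a subsequence of any given subsequence, we obtain $v\in C^{0,1/2}$ and $w\in C^{2,1}$ such that $u_m\to v$ and $T_x(\zeta u_m)\to T_xw$ in $\mu$-measure. Thus $v=w/\zeta\in C^2(\Omega)$. By the product rule, $\Delta u_m\to\Delta v$ in measure on $\Omega$. By \eqref{eq:truncated}, the residuals of $u_m$ tend to zero in $\mu$-measure. Hence $v\in C^2(\Omega)\cap C(\overline\Omega)$ solves \eqref{eq:slit}, and the maximum principle gives $v=u^*$ on $\overline\Omega$.

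(ii) Let $u^\tau$ be the mollification of $u^*$ at scale $\tau$. It is bounded in $C^{0,1/2}$ uniformly in $\tau$. For $x\in\Omega$ and $k\le3$ we have $|\nabla^ku^\tau(x)|\le C\dist(x,\partial\Omega)^{-k}$. This follows from interior estimates if the distance exceeds $2\tau$, and from $|\nabla^ku^\tau|\le C\tau^{-k}$ otherwise. Therefore $\zeta u^\tau$ is bounded in $C^{2,1}$, and both defects are at most some $K^*$ independent of $\tau$ and $h$. The interior residual of $u^\tau$ vanishes outside a strip of width $\tau$, and its boundary values are $O(\tau^{1/2})$. So its expected loss tends to zero with $\tau$. It remains to approximate $u^\tau$ in $e_h$ by $\tanh$ networks, as described after \eqref{eq:admissible}.
\end{proof}

Choose $\mcH_m$ so large that it contains a network with expected loss at most $\lambda_m/m^2$ at $K^*$, where $\lambda_m\to0$. As in Theorem \ref{thm:convergence}, all $\lambda_m$-minimizers of \eqref{eq:problem} then converge to $u^*$.

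\subsection{Semilinear Heat Equation in High Dimension}

Write $x=(t,y)\in\R\times\R^{d-1}$ and consider
\[
\partial_tu-\Delta_yu=f(u)\quad(0<t\le1),\qquad u(0,\cdot)=u_0,
\]
where $f$ is $1$-Lipschitz, $|f(0)|\le1$ and $|u_0|\le1$. Assume that there is a solution $u^*\in C^{2,1}$, and take $r=2$ and $\gamma=\nu=1$. We wish to know $u^*$ at a given point $x^*=(1,y^*)$.

Let $\rho_t$ be the Gaussian measure with mean $y^*$ and covariance $2(1-t)I$. Let $\mu$ be the average of three measures: $\rho_t(dy)\,dt$ on $0<t<1$, the measure $\rho_0$ on $\{t=0\}$, and the point mass at $x^*$.

\begin{proposition}\label{prop:heat}
There are absolute constants $C$ and $\eps_0>0$ such that, with probability at least $1-\delta$, all $u\in\mcH$ and $K\ge0$ with $\eps=\mcJ_N(u,K)+n\eta\le\eps_0$ satisfy
\[
|u(x^*)-u^*(x^*)|\le Cd^{13}(K+1)^2(\eps+h).
\]
\end{proposition}

\begin{proof}
Take $v$ and $E$ from Theorem \ref{thm:stability}. Here $\Lambda=C_0d^6(K+1)$ and $b(2\Lambda)\le Cd\Lambda$, so that $\mcJ(v)\le Cd\Lambda^2(\eps+h)$. For small $\eps_0$ the complement of $E$ has measure less than $1/3$. Hence $x^*\in E$, and $|u(x^*)-v(x^*)|\le\Lambda h^3$.

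Put $w=v-u^*$, and let $R$ be the interior residual of $v$. Duhamel's formula gives
\[
|w(t)|\le e^{t\Delta}|w(0)|+\int_0^te^{(t-t')\Delta}\big(|w(t')|+|R(t')|\big)\,dt' .
\]
Apply $e^{(1-t)\Delta}$ and evaluate at $y^*$. The function $a(t)=\int|w(t)|\,d\rho_t$ then satisfies $a(t)\le3\mcJ(v)+\int_0^ta$. By Gronwall's lemma, $|w(x^*)|=a(1)\le3e\,\mcJ(v)$.
\end{proof}

It follows that sampling causes no curse of dimensionality unless approximation does. Suppose that $\|u^*\|_s$ is polynomial in $d$. Suppose also that ReLU networks of size polynomial in $d$, $1/h$ and $1/\tau$ approximate $u^*$ with mean error $\tau$ at each of the random nodes $x+h\beta$ and $x+\ell g$. By \eqref{eq:comparison}, such a network has expected loss at most $CdK^*h+(d/h)^C\tau$ at the threshold $K^*$. This is at most $\lambda$ for polynomially small $h$ and $\tau$.

By Markov's inequality and comparison with this network, with probability at least $1-\delta$ every $\lambda$-minimizer of \eqref{eq:problem} satisfies
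\[
K\le K^*+2/\delta,\qquad\mcJ_N(u,K)\le\lambda(K^*+2/\delta).
\]
Now apply Proposition \ref{prop:heat} and Lemma \ref{lem:vc}, whose proof also covers piecewise polynomial $f$. For such $f$, a number of probes polynomial in $d$, $1/\delta$ and the inverse accuracy makes \emph{every} $\lambda$-minimizer accurate at $x^*$, with probability at least $1-2\delta$.

\subsection{Navier--Stokes Equations}

Let $\Omega=(0,T)\times O$, where $O\subset\R^3$ is a bounded Lipschitz domain, and consider
\[
\partial_tU+(U\cdot\nabla)U-\Delta U+\nabla p=f,\qquad\operatorname{div}U=0,
\]
with prescribed initial and boundary velocity. Take $r=2$ and $\nu=1$. Let $\mu$ be the average of the uniform distributions on $\Omega$, on $\{0\}\times O$ and on $(0,T)\times\partial O$. Assume that there is a solution $(U,p)\in C^s$.

\begin{proposition}
With probability at least $1-\delta$, for all $u\in\mcH$ and $K\ge0$, the velocity component $U_u$ of $u$ satisfies
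\[
\int_\Omega\min\{|U_u-U|,1\}^2\le C'(K+1)^{C'}\big(\mcJ_N(u,K)+n\eta+h^\gamma\big).
\]
The constant $C'$ depends only on $O$, $T$, $\gamma$ and $(U,p)$.
\end{proposition}

\begin{proof}
Let $v=(\tilde U,\tilde p)$ be given by Theorem \ref{thm:stability}. Let $R_1$ be its momentum residual, and put $R_2=\operatorname{div}\tilde U$, $w=\tilde U-U$ and $\pi=\tilde p-p$. With $\mathbf n$ the outer normal, testing the equation for $w$ with $w$ gives
\begin{align*}
\frac12\frac{d}{dt}\int_O|w|^2+\int_O\sum_j|\partial_jw|^2
={}&\int_O\Big(R_1\cdot w-w\cdot(w\cdot\nabla)U+\big(\tfrac12|w|^2+\pi\big)R_2\Big)\\
&+\int_{\partial O}w\cdot\Big(\partial_{\mathbf n}w-\pi\mathbf n-\tfrac12(\tilde U\cdot\mathbf n)w\Big).
\end{align*}
The factors multiplying $R_1$, $R_2$ and the boundary residual $w$ are bounded by a polynomial in $\Lambda$. Likewise $|w(0)|^2\le C'\Lambda|w(0)|$. Gronwall's lemma, whose exponent involves only $\nabla U$, bounds $\sup_t\int_O|w|^2$ by $\mcJ(v)$ times a polynomial in $\Lambda$. Now use \eqref{eq:transfer}, the bound $|u-v|\le\Lambda h^s$ on $E$, and $\mu(\R^4\setminus E)\le C\eps$.
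\end{proof}

The energy argument is standard and underlies the estimates of \cite{DJM}. There it is applied to the network, so norms of derivatives of the network enter the result. Here it is applied to $v$, and the observed threshold $K$ takes their place.

\section{Conclusion}\label{sec:conclusion}

Langer traced the better behavior of FD-PINNs to the coupling between nodes. We have shown that such coupling needs neither a grid nor a stable scheme. One random difference per collocation point, at a random scale, forces a network with arbitrary weights to follow a regular function outside a set of measure about $V/N$. Null networks still exist, but they can no longer change the solution on the rest of the domain. The probed PINN therefore inherits the uniqueness and stability of the PDE, with automatic differentiation as well as with finite differences.

The results have limits. They do not say that an optimizer will find a small loss, although they certify the outcome when it does. They require a classical solution, at least in the interior, and so do not cover shocks. The powers of $d$ have not been optimized, and the method has not been tested numerically. Versions of Theorem \ref{thm:whitney} for Sobolev norms or for one-sided bounds would be the natural route to weak and viscosity solutions.

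\appendix
\section{Auxiliary Results}

\subsection{Polynomials of a Gaussian Vector}

\begin{lemma}\label{lem:gauss}
Let $\kappa=9^{-r}/4$, $p\in\mcP$ and $A>0$. If $\PP_g(|p(g)|>A)<\kappa$, then $\|p\|\le Cd^{r/2}A$.
\end{lemma}

\begin{proof}
Treating the components separately, we may assume that $c=1$ and $p\neq0$. Gaussian hypercontractivity gives $\EE p^4\le9^r(\EE p^2)^2$ \cite[Chapter 5]{Janson}. By the Paley--Zygmund inequality, $\PP_g(p^2>\frac12\EE p^2)\ge\kappa$. Hence $\EE p^2\le2A^2$.

Let $q(z)=\EE p(z+g)$, so that $q=e^{\Delta/2}p$. For a unit vector $e$, Gaussian integration by parts gives $\partial_e^kq(0)=\EE[p(g)H_k(e\cdot g)]$, where $H_k$ is the Hermite polynomial with $\EE H_k^2=k!$. The Cauchy--Schwarz inequality and polarization yield $\|q\|\le CA$. Finally, $p=\sum_{j\le r/2}(-\Delta/2)^jq/j!$, and each application of $\Delta$ increases $\|\cdot\|$ by a factor of at most $d$.
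\end{proof}

\subsection{Extension of Compatible Polynomials}

\begin{lemma}\label{lem:extension}
Let $E\subset\R^d$ and $h\in(0,1]$. Let $Q_a\in\mcP$, $a\in E$, satisfy
\[
|\nabla^kQ_a(a)|\le A,\qquad|\nabla^k(Q_a-Q_{a'})(a)|\le A(|a-a'|+h)^{s-k}
\]
for all $k\le r$ and all $a,a'\in E$ with $|a-a'|\le1$. Then there is $v\in C^s$ with
\[
\|v\|_s\le Cd^{r+1}A,\qquad|\nabla^k(v-Q_a)(a)|\le Cd^{r+1}A\,h^{s-k}\quad(a\in E,\ k\le r).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} Add to $E$ all points $a$ with $\dist(a,E)\ge1$, and put $Q_a=0$ for them. For pairs at distance at least $1$, the second hypothesis follows from the first, with $CA$ in place of $A$. It thus holds for all pairs in the enlarged set, which we again call $E$. Expanding about $a$ gives
\begin{equation}\label{eq:allpairs}
|\nabla^k(Q_a-Q_{a'})(x)|\le CA\,(|x-a|+|x-a'|+h)^{s-k}\qquad(x\in\R^d,\ k\le r).
\end{equation}
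The function $\tau(x)=\dist(x,E)+h$ is $1$-Lipschitz and takes values in $[h,2]$.

\emph{Step 2: a partition of unity.} For each $\rho\in\{h,2h,4h,\dots\}\cap[h,2]$ choose a maximal $\rho$-separated subset $E_\rho$ of $E$. For an index $i=(\rho,a)$ with $a\in E_\rho$, write $a_i=a$ and define
\[
t_i(x)=\frac{\rho^2+|x-a|^2}{\rho},\qquad\varphi_i=\frac{t_i^{-q}}{\sum_{i'}t_{i'}^{-q}},\qquad q=13(d+1)+r+2 .
\]
There are finitely many $\rho$, and each $E_\rho$ is separated. Hence all series below, and their derivatives up to order $r+1$, converge locally uniformly.

Fix $x$ and write $\tau=\tau(x)$. Since $\rho+|x-a|\ge\tau$, every index satisfies
\begin{equation}\label{eq:ti}
t_i\ge\max\{\rho,|x-a|\}\ge\tau/2,\qquad\rho\,t_i\ge\tau^2/2 .
\end{equation}
Some index has $\tau/2<\rho\le\tau$ and $|x-a|\le2\tau$, and therefore $t_i\le9\tau$.

Let $T\ge1$. If $t_i\le T\tau$, then \eqref{eq:ti} gives $\tau/(2T)\le\rho\le T\tau$ and $|x-a|\le2T^2\rho$. There are at most $5T^2$ such $\rho$. For each of them, comparing volumes shows that there are at most $(1+4T^2)^d$ such $a$. So at most $(5T^2)^{d+1}$ indices satisfy $t_i\le T\tau$.

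For $j\ge1$, it follows that at most $2^{13j(d+1)}$ indices have $9\cdot2^j\tau<t_i\le18\cdot2^j\tau$. Each of them has $\varphi_i\le2^{-jq}$. Summing over $j$, and using $\sum_i\varphi_i=1$ for the remaining indices, we obtain
\begin{equation}\label{eq:moment}
\sum_i\varphi_i(x)\,\big(t_i(x)/\tau\big)^{r+1}\le C .
\end{equation}
By \eqref{eq:ti} we also have $|\nabla^kt_i|\le C\tau^{-k}t_i$ for $k=1,2$, and higher derivatives of $t_i$ vanish. Hence $|\nabla^k(t_i^{-q})|\le C(q/\tau)^kt_i^{-q}$ for $k\le r+1$, and the sum over $i$ obeys the same bound. The quotient rule gives
\begin{equation}\label{eq:phi}
|\nabla^k\varphi_i(x)|\le C(d/\tau)^k\varphi_i(x)\qquad(k\le r+1).
\end{equation}

\emph{Step 3: the extension.} Put $v=\sum_i\varphi_iQ_{a_i}$. Let $a\in E$ satisfy $|x-a|\le\tau(x)$. Then $v-Q_a=\sum_i\varphi_i(Q_{a_i}-Q_a)$, and $|x-a_i|+|x-a|+h\le5t_i(x)$. Leibniz' rule with \eqref{eq:allpairs}, \eqref{eq:moment} and \eqref{eq:phi} yields
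\begin{equation}\label{eq:close}
|\nabla^k(v-Q_a)(x)|\le A'\,\tau(x)^{s-k}\qquad(k\le r+1),\qquad A'=Cd^{r+1}A .
\end{equation}
For $x=a$ this is the second assertion. Since $\tau\le2$, it also gives $|\nabla^kv|\le CA'$ for $k\le r$. For $k=r+1$ it reads $|\nabla^{r+1}v|\le A'\tau^{\gamma-1}$.

It remains to bound $|\nabla^rv(x)-\nabla^rv(y)|$. If $|x-y|\le\tau(x)/2$, then $\tau\ge|x-y|$ on the segment from $x$ to $y$. The bound on $\nabla^{r+1}v$ gives $A'|x-y|^\gamma$. Otherwise $h$, $\tau(x)$ and $\tau(y)$ are all at most $3|x-y|$. Choose $a,a'\in E$ with $|x-a|\le\tau(x)$ and $|y-a'|\le\tau(y)$. The tensors $\nabla^rQ_a$ and $\nabla^rQ_{a'}$ are constant. Applying \eqref{eq:close} at $x$ and at $y$, and \eqref{eq:allpairs} to their difference, gives $CA'|x-y|^\gamma$.
\end{proof}

\subsection{VC Dimension of the Probe Classes}

\begin{lemma}\label{lem:vc}
Let $G(x,p)$ be a polynomial of bounded degree in the coefficients of $p$, with arbitrary dependence on $x$. The VC dimension of the family \eqref{eq:family} is at most $CML\log M$ for ReLU networks with (FD), and at most $CM^4$ for $\tanh$ networks with (AD). Here $C$ may also depend on the degree of $G$.
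\end{lemma}

\begin{proof}
Denote the parameters by $\theta\in\R^M$, and note that $d,L\le M$. For ReLU networks we follow \cite{BHLM}. By Warren's bound, $m$ polynomials of degree at most $D$ in $k$ variables have at most $(CDm)^k$ sign patterns. A set of $m$ probes involves $m'\le Cd^rm$ evaluations of the network. Fix the signs of the pre-activations at these nodes one layer at a time. This splits $\R^M$ into at most $(CLMm')^{ML}$ sets, on each of which all $m'$ outputs are polynomials in $\theta$ of degree at most $L$.

On such a set, whether a probe belongs to a member of \eqref{eq:family} is decided by the signs of at most three polynomials in $(\theta,t)$, of degree at most $CL$. If the probes are shattered, then
\[
2^m\le2\,(CLMm')^{ML}(CLm)^{M+1},
\]
which forces $m\le CML\log M$.

For $\tanh$ networks, a probe involves the values of the hidden neurons at $x$ and at $x+\ell g$. These form a Pfaffian chain of length at most $2M$ and degree at most $CL$. All derivatives of $\tanh$ are polynomials in $\tanh$. So membership is decided by a bounded number of polynomial inequalities of degree at most $CL$ in $(\theta,t)$ and this chain. The coefficients of $G$ and the normalizing factors in \eqref{eq:defect} are treated as additional inputs. For such a family with $k$ parameters, chain length $q$ and degrees at most $D$, the theorem of Karpinski and Macintyre \cite{KM} bounds the VC dimension by $O(k^2q^2+kq\log(kqD))$. Here this is $O(M^4)$.
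\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

\bibitem{ABFKY} V.~Arora, A.~Bhattacharyya, N.~Fleming, E.~Kelman, and Y.~Yoshida. Low degree testing over the reals. In \emph{SODA}, 2023.

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{BDPS} A.~Bonito, R.~DeVore, G.~Petrova, and J.~W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217, 2024.

\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.

\bibitem{Chang} A.~Chang. The Whitney extension theorem in high dimensions. \emph{Rev. Mat. Iberoam.}, 33, 2017.

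\bibitem{DJM} T.~De~Ryck, A.~D. Jagtap, and S.~Mishra. Error estimates for physics-informed neural networks approximating the Navier--Stokes equations. \emph{IMA J. Numer. Anal.}, 44, 2024.

\bibitem{DBB} N.~Doum\`eche, G.~Biau, and C.~Boyer. On the convergence of PINNs. \emph{Bernoulli}, 31, 2025.

\bibitem{Ergun} F.~Erg\"un, S.~Kannan, R.~Kumar, R.~Rubinfeld, and M.~Viswanathan. Spot-checkers. \emph{J. Comput. System Sci.}, 60, 2000.

\bibitem{Grisvard} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4, 1991.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JhaR} M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM J. Comput.}, 42, 2013.

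\bibitem{KM} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.}, 54, 1997.

\bibitem{Lagaris} I.~E. Lagaris, A.~Likas, and D.~I. Fotiadis. Artificial neural networks for solving ordinary and partial differential equations. \emph{IEEE Trans. Neural Netw.}, 9, 1998.

\bibitem{Langer} A.~Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017, 2026.

\bibitem{Langer2} A.~Langer. Non-uniqueness of solutions in neural variational methods. arXiv:2605.08877, 2026.

\bibitem{Ling} L.~Ling, S.~Ma, and Y.~Sun. Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355, 2026.

\bibitem{MM} S.~Mishra and R.~Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. \emph{IMA J. Numer. Anal.}, 43, 2023.

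\bibitem{Mukherjee} A.~Mukherjee, M.~Fitzsimmons, D.~C. Del Rey Fern\'andez, and J.~Liu. Rigorous error certification for neural PDE solvers: from empirical residuals to solution guarantees. arXiv:2603.19165, 2026.

\bibitem{Raissi} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378, 2019.

\bibitem{Shepard} D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In \emph{Proc. 23rd ACM National Conference}, 1968.

\bibitem{SDK} Y.~Shin, J.~Darbon, and G.~E. Karniadakis. On the convergence of physics informed neural networks for linear second-order elliptic and parabolic type PDEs. \emph{Commun. Comput. Phys.}, 28, 2020.

\bibitem{Whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36, 1934.

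\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\end{thebibliography}

\end{document}
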